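# On the Memory Needed by Stationary Forward–Backward Methods for Quasivariational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the inclusion $0\in Bu+Mu$ in a real Hilbert space of dimension at least two, where $M$ is maximal monotone, $B$ is $\nu$-Lipschitz and relaxed $(\delta,r)$-cocoercive, and $m=r-\delta\nu^2\in(0,\nu)$. Put $\kappa=\nu/m$. We study iterations with constant real coefficients that store $k$ vectors and use the data only through one evaluation of $J_{M,\lambda}(I-\lambda B)$ per step. We find the exact range of step sizes $\lambda$ for which some such iteration converges for all data. For $\kappa\ge3$, we also prove that the best convergence factor $\rho_k$ satisfies $(1-\rho_k)^{-1}\asymp\min\{k,\ln\kappa\}\,\kappa^{2k/(2k-1)}$, with absolute constants.

## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space with $\dim H\ge2$, and $\delta,r,\nu$ are positive numbers. We use the following terminology.

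(1) A mapping $B:H\to H$ is *$m$-strongly monotone* if $\langle Bx-By,x-y\rangle\ge m\|x-y\|^2$ for all $x,y\in H$.

(2) It is *relaxed $(\delta,r)$-cocoercive* if
$$\langle Bx-By,x-y\rangle\ge-\delta\|Bx-By\|^2+r\|x-y\|^2,\quad\forall x,y\in H.$$

(3) A pair $(B,M)$ is *admissible* if $B$ is relaxed $(\delta,r)$-cocoercive and $\nu$-Lipschitz, and $M:H\to2^H$ is maximal monotone.

The quasivariational inclusion problem asks for $u\in H$ with
$$0\in Bu+Mu.\tag{1.1}$$
For every $\lambda>0$, its solutions are the fixed points of the forward–backward mapping
$$T=J_{M,\lambda}(I-\lambda B),\qquad J_{M,\lambda}=(I+\lambda M)^{-1}.$$
Li and Wu [1] obtained the following result.

**Theorem LW.** *Let $(B,M)$ be admissible, with $r>\delta\nu^2$ and $0<\lambda<2(r-\delta\nu^2)/\nu^2$. Let $S$ be a $\vartheta$-strict pseudocontraction that fixes a solution of (1.1), and put $S_\vartheta=\vartheta I+(1-\vartheta)S$. Let $f$ be an $\alpha$-contraction, let $A\ge\bar\gamma I$ be bounded and self-adjoint, and let $0<\gamma<\bar\gamma/\alpha$ and $0<\mu<1$. Suppose that $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\inf\beta_n\le\sup\beta_n<1$. Then*
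$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+[(1-\beta_n)I-\alpha_nA][\mu S_\vartheta x_n+(1-\mu)Tx_n]\tag{1.2}$$
*converges strongly to a fixed point of $S$ that solves (1.1).*

Put
$$m=r-\delta\nu^2,\qquad\kappa=\nu/m.$$
Unless stated otherwise, we assume that $0<m<\nu$. Then $B$ is $m$-strongly monotone, so (1.1) has exactly one solution $z$; compare Saeidi [2]. Theorem LW requires $\lambda\nu<2/\kappa$, and in that range the best contraction estimate for $T$ is about $1-1/(2\kappa^2)$.

The data $B$ and $M$ enter (1.2) only through $T$. The same is true of the usual relaxed, inertial and multistep variants [6, 7]. Since $B$ is $(m/\nu^2)$-cocoercive, under-relaxation extends the range to $\lambda\nu<4/\kappa$; see Abbas and Attouch [4] for a continuous-time version, and Giselsson [5]. We know of no published result for such variants that goes beyond the order $1/\kappa$ for general $M$.

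Methods that use the values of $B$ separately, such as those of Tseng [8] and of Malitsky and Tam [9], allow $\lambda\nu$ of order one. They need on the order of $\kappa$ steps to reduce the error by a fixed factor. This order is optimal for strongly monotone Lipschitz mappings; see [10, 11].

We ask how far the step size and the speed can be improved by keeping the mapping $T$ of (1.2) and storing more vectors. The model is of the kind used in [12, 13]. The number of stored vectors is called the lifting in work on operator splitting [14].

*Definition 1.1.* A *scheme with memory $k$* is an iteration in $H^k$ of the form
$$x_n=\sum_{j=0}^{k-1}a_jv_{j,n},\qquad v_{i,n+1}=\sum_{j=0}^{k-1}p_{ij}v_{j,n}+b_iTx_n\quad(0\le i<k,\ n\ge0).\tag{1.3}$$
The real numbers $a_j,b_i,p_{ij}$ may have either sign. They may depend on $\delta,r,\nu,\lambda$, but not on $n$, $B$ or $M$.

With $S=I$, constant $\beta_n$ and the vanishing viscosity terms deleted, (1.2) has memory one. The relaxed inertial forward–backward method with constant parameters has memory two.

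*Definition 1.2.* A scheme is *convergent at $\lambda$* if $x_n\to z$ for every admissible pair and all initial vectors. Its *factor* is the supremum of $\limsup_n\|x_n-z\|^{1/n}$ over the same data. We write $\rho_k$ for the infimum of the factor over all $\lambda>0$ and all schemes with memory $k$.

Theorem 2.1 determines, for each $k$, the step sizes at which a convergent scheme exists. Theorem 2.2 shows that memories $1,2,3,\dots$ give costs of order
$$\kappa^2,\quad\kappa^{4/3},\quad\kappa^{6/5},\quad\dots,$$
and that the improvement stops at $\kappa\ln\kappa$.

For a given $\lambda$, we write
$$\sigma=\lambda m,\qquad c=1-\sigma,\qquad\tau=\lambda\sqrt{\nu^2-m^2},\qquad q=\sqrt{c^2+\tau^2}.$$
Thus $q^2=1-2\lambda m+\lambda^2\nu^2$, and the step size condition of Theorem LW is $q<1$. The proofs rest on three lemmas.

**Lemma 1.3** (see [3]). *The resolvent of a maximal monotone mapping is defined on all of $H$ and is firmly nonexpansive. The sum of a maximal monotone mapping and a strongly monotone Lipschitz mapping on $H$ has exactly one zero. In particular, a strongly monotone Lipschitz mapping on $H$ is a bijection.*

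Consequently, for an admissible pair and $x,x'\in H$, the vectors $\xi=x-x'$, $\varphi=\xi-\lambda(Bx-Bx')$ and $y=Tx-Tx'$ satisfy
$$\langle\varphi,\xi\rangle\le c\|\xi\|^2,\qquad\|\varphi\|\le q\|\xi\|,\qquad\|y\|^2\le\langle\varphi,y\rangle.\tag{1.4}$$

The next lemma is the source of the lower bounds. Its proof starts from the classical gain–phase relation of Bode [16]. The additional step is a factorization that splits the phase into at most $k$ pieces.

**Lemma 1.4.** *Let $u$ be a real rational function of degree at most $k$, and let $\ell>0$. Suppose that $u$ is finite and $|\operatorname{Im}u|<\ell\operatorname{Re}u$ on the closed right half-plane, including $\infty$. Let $0\le\eta<1$ and $L=|\ln(u(1)/u(\eta))|$. Then*

(a) $L\le2k\operatorname{arsinh}\ell$.

*If $\eta>0$, then also*

(b) $L\le\frac2\pi\ln(1/\eta)\arctan\ell$;

(c) $L\le(1-\theta)\ln(1/\eta)+2k\theta\operatorname{arsinh}(\theta\ell)$ *for every $\theta\in(0,1]$.*

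*Proof.* The function $\ln u$ is holomorphic near the closed half-plane, including $\infty$, and $\psi(t)=\arg u(it)$ is odd. The Schwarz integral formula gives
$$\ln u(x)-\ln u(\infty)=-\frac2\pi\int_0^\infty\frac{t\psi(t)}{t^2+x^2}\,dt,\qquad x\ge0.$$
Hence
$$L\le\frac2\pi\int_0^\infty|\psi(t)|K(t)\frac{dt}t,\qquad K(t)=\frac{t^2}{t^2+\eta^2}-\frac{t^2}{t^2+1}.\tag{1.5}$$
Here $0\le K\le1$, and $\int_0^\infty K\,dt/t=\ln(1/\eta)$ if $\eta>0$. Since $|\psi|\le\arctan\ell$, this proves (b).

Let $D$ be the real denominator of $u$ in lowest terms. Then
$$P(t)=|D(it)|^2\big(\ell\operatorname{Re}u(it)+\operatorname{Im}u(it)\big)$$
is a real polynomial of degree at most $2k$ that is positive on $\mathbb R$. Therefore $P(t)=C\prod_j|t-\zeta_j|^2$, with at most $k$ factors and with all $\zeta_j$ nonreal. Put $y_j(t)=\ln(|t-\zeta_j|/|t+\zeta_j|)$. For $t>0$,
$$\frac{\tan\psi(t)}\ell=\frac{P(t)-P(-t)}{P(t)+P(-t)}=\tanh\sum_jy_j(t),$$
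and
$$|\tanh y_j(t)|=\frac{2t|\operatorname{Re}\zeta_j|}{t^2+|\zeta_j|^2}\le\operatorname{sech}\ln\frac t{|\zeta_j|}.$$
The function $y\mapsto\arctan(\theta\ell\tanh y)$ is increasing and concave on $[0,\infty)$ and vanishes at zero. It is therefore subadditive, and so
$$\int_0^\infty\arctan\big(\theta|\tan\psi(t)|\big)\frac{dt}t\le k\int_{\mathbb R}\arctan(\theta\ell\operatorname{sech}x)\,dx=k\pi\operatorname{arsinh}(\theta\ell).\tag{1.6}$$
To evaluate the last integral, note that its derivative with respect to $s=\theta\ell$ is
$$\int_{\mathbb R}\frac{\cosh x\,dx}{\sinh^2x+1+s^2}=\frac\pi{\sqrt{1+s^2}}.$$
Now (a) follows from (1.5) and (1.6) with $\theta=1$.

Finally, for $X\ge0$,
$$\frac\pi2-\arctan X=\int_X^\infty\frac{dy}{1+y^2}\ge\int_X^\infty\frac{\theta^2dy}{1+\theta^2y^2}=\theta\Big(\frac\pi2-\arctan(\theta X)\Big).$$
Thus $|\psi|\le(1-\theta)\frac\pi2+\theta\arctan(\theta|\tan\psi|)$. Substituting this in (1.5) and using (1.6) proves (c). □

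The last lemma connects schemes with such functions by means of examples in a plane. Describing a stationary iteration by a rational function is standard; see Niethammer and Varga [15].

**Lemma 1.5.** *Let $0<\rho\le1$ and $\eta=(1-\rho)/(1+\rho)$. Suppose that a scheme with memory $k$ and step size $\lambda_0$, started from zero vectors, satisfies $\|x_n-z\|=o(\rho^n)$ for every admissible pair. Then for every $\lambda\ne1/m$ sufficiently close to $\lambda_0$, there is a function $u$ as in Lemma 1.4 with*
$$\ell=|c|/\tau,\qquad u(1)=1,\qquad u(\eta)=\sigma,$$
*where $\sigma,c,\tau$ are computed from $\lambda$.*

*Proof.* First take $\lambda=\lambda_0$. Identify a plane in $H$ with $\mathbb C$. Let $w=c\pm i\tau$, and let $p\in\mathbb C\setminus\{0\}$ satisfy $\operatorname{Re}(w/p)\ge1$. On the plane, define
$$Bx=\frac{1-w}\lambda(x-1),\qquad Mx=\frac{w/p-1}\lambda(x-1).\tag{1.7}$$
Extend these mappings to $H$ as direct sums with $\nu I$ and $0$, respectively.

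The mapping $M$ is continuous and monotone, hence maximal monotone. Since $|1-w|=\lambda\nu$ and $\operatorname{Re}(1-w)=\lambda m$, we have $\|Bx-By\|=\nu\|x-y\|$ and
$$\langle Bx-By,x-y\rangle\ge m\|x-y\|^2=-\delta\|Bx-By\|^2+r\|x-y\|^2.$$
So the pair is admissible. Its solution is $z=1$, and $Tx-1=p(x-1)$ on the plane. We obtain the case $p=0$ by taking for $M$ the normal cone of $\{1\}$.

Let $\mathsf a,\mathsf b,\mathsf P$ be the coefficient arrays of (1.3), and put
$$g(\zeta)=\zeta\,\mathsf a^{\mathsf T}(I-\zeta\mathsf P)^{-1}\mathsf b.$$
This is a real rational function of degree at most $k$, with $g(0)=0$. The iterates stay in the plane, and (1.3) gives $\sum x_n\zeta^n=g(\zeta)\sum(Tx_n)\zeta^n$. It follows that
$$\sum_{n\ge0}(x_n-1)\zeta^n=\frac{g(\zeta)-1}{(1-\zeta)(1-pg(\zeta))}.\tag{1.8}$$
The coefficients on the left are $o(\rho^n)$, so this function has no pole in the closed disc $|\zeta|\le1/\rho$. The case $p=0$ shows that $g$ has no pole there and that $g(1)=1$.

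Suppose that $\operatorname{Re}(wg(\zeta_0))\ge1$ at a point $\zeta_0$ of the disc. Then $g(\zeta_0)\ne1$, because $\operatorname{Re}w<1$. The choice $p=1/g(\zeta_0)$ is allowed in (1.7), and it gives (1.8) a pole at $\zeta_0$. This contradiction, for both choices of $w$, shows that
$$c\operatorname{Re}g(\zeta)+\tau|\operatorname{Im}g(\zeta)|<1,\qquad|\zeta|\le1/\rho.$$
By compactness, this inequality persists, with the same $g$, when $c$ and $\tau$ are computed from any $\lambda$ close to $\lambda_0$. If $c\ne0$, then
$$u(v)=1-c\,g\Big(\frac{1-v}{\rho(1+v)}\Big)$$
has the required properties. □

## 2. Main Results

**Theorem 2.1.** *Let $0<m<\nu$, $k\ge1$ and $\lambda>0$. There is a scheme with memory $k$ that is convergent at $\lambda$ if and only if*
$$\sum_{j=1}^k(\lambda m)^{-(2j-1)/(2k)}>\frac12\sqrt{\kappa^2-1}.\tag{2.1}$$
*Equivalently, $\lambda<\lambda_k$, where $\lambda_k$ is the unique positive number giving equality in (2.1). If $\lambda<\lambda_k$, the scheme can be chosen with factor less than one. If $\lambda\ge\lambda_k$, every scheme with memory $k$, started from zero vectors, fails to converge to $z$ for some admissible pair.*

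*Proof.* The left side of (2.1) decreases strictly from $\infty$ to $0$ as $\lambda$ increases, so $\lambda_k$ is well defined. Put
$$\omega=\sigma^{1/k},\qquad N_0=0,\qquad N_j=1+\omega+\dots+\omega^{j-1}.$$
Then $c=(1-\omega)N_k$ and $\tau=\sigma\sqrt{\kappa^2-1}$. Multiplying (2.1) by $2\sigma$, we find that it is equivalent to each of
$$\tau<2\sqrt\omega\,N_k,\qquad q<(1+\omega)N_k.\tag{2.2}$$
If $\sigma\ne1$, the first of these can also be written as
$$|\ln\sigma|<2k\operatorname{arsinh}(|c|/\tau).\tag{2.3}$$
The same equivalences hold for the nonstrict inequalities.

We first prove necessity. Suppose that a scheme with step size $\lambda_0$, started from zero, converges to $z$ for every admissible pair. Apply Lemma 1.5 with $\rho=1$ and some $\lambda>\lambda_0$. Lemma 1.4(a) gives the nonstrict form of (2.3). Hence $\lambda_0<\lambda\le\lambda_k$.

For sufficiency, assume (2.2). We join $I$ to $I-T$ by the mappings
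$$\Phi_j=I-t_jT,\qquad t_j=N_j/N_k\quad(0\le j\le k).$$
We claim that there is $\varepsilon>0$, depending only on $k,\lambda,m,\nu$, such that
$$\langle\Phi_jx-\Phi_jx',\Phi_{j+1}x-\Phi_{j+1}x'\rangle\ge\varepsilon\|x-x'\|^2\quad(0\le j<k).\tag{2.4}$$

Take $x\ne x'$, and divide the vectors $\xi,\varphi,y$ of (1.4) by $\|x-x'\|$, so that $\|\xi\|=1$. Put $t=t_j$, $t'=t_{j+1}$, $a=(t+t')/2$ and $b=(t'-t)/2$. Define
$$Z=\langle\xi-ty,\xi-t'y\rangle=1-2a\langle\xi,y\rangle+tt'\|y\|^2,\qquad e=a\xi-tt'y.$$
Then $\|e\|^2=b^2+tt'Z$. By (1.4), we have $\|2y-\varphi\|\le\|\varphi\|\le q$ and
$$\langle2y-\varphi,e\rangle\ge2a\langle\xi,y\rangle-tt'\|y\|^2-ac=1-ac-Z.$$
Therefore
$$1-ac\le Z+q\sqrt{b^2+tt'Z}.\tag{2.5}$$
On the other hand, $1-ct_j=\omega^j$, so (2.2) gives
$$1-ac=\frac{\omega^j(1+\omega)}2>\frac{q\omega^j}{2N_k}=qb.$$
Choose $\varepsilon\in(0,1)$ such that $\varepsilon+q\sqrt{b^2+\varepsilon}<1-ac$ for every $j$. Since $0\le tt'\le1$, inequality (2.5) forces $Z>\varepsilon$. This proves (2.4).

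Every $\Phi_j$ is $(1+q)$-Lipschitz, so (2.4) implies that
$$\|\Phi_jx-\Phi_jx'\|\ge\frac\varepsilon{1+q}\|x-x'\|\quad(0\le j\le k).\tag{2.6}$$
Put $K=(1+q)^2/\varepsilon>1$. If $\Phi_j$ is bijective, then $\Psi_j=\Phi_{j+1}\Phi_j^{-1}$ is $K$-Lipschitz and $K^{-1}$-strongly monotone, and hence bijective. Since $\Phi_0=I$, induction shows that all the $\Phi_j$ are bijective.

We now invert the mappings $\Psi_j$ simultaneously, on separated time scales, as is done in singular perturbation theory [17]. Put
$$\chi=\frac1{16K^3},\qquad h=\chi^k,\qquad h_j=h^{j+1}.$$
We drop the index $n$ and mark the next iterate by a plus sign. The scheme is
$$x=v_0,\qquad v_j^+=v_j-h_j\big(x-t_{j+1}Tx-v_{j+1}\big)\quad(0\le j<k),\tag{2.7}$$
where $v_k$ stands for $0$. It has memory $k$.

Put $d_j=\Psi_jv_j-v_{j+1}$ and $x^{(j)}=\Phi_j^{-1}v_j$. Then $x^{(0)}=x$ and $x^{(k)}=z$. By (2.6),
$$\|x^{(j)}-x^{(j+1)}\|\le\frac{1+q}\varepsilon\|d_j\|.\tag{2.8}$$
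The update can be written as $v_j^+=v_j-h_j(d_j+\tilde d_j)$, where
$$\tilde d_j=\Phi_{j+1}x^{(0)}-\Phi_{j+1}x^{(j)},\qquad\|\tilde d_j\|\le K\sum_{i<j}\|d_i\|.$$
In particular, $\|v_{j+1}^+-v_{j+1}\|\le hh_jK\sum_i\|d_i\|$ for all $j<k$. Since $h_j\le K^{-3}$, strong monotonicity gives
$$\|\Psi_j(v_j-h_jd_j)-v_{j+1}\|\le\Big(1-\frac{2h_j}K+h_j^2K^2\Big)^{1/2}\|d_j\|\le\Big(1-\frac{h_j}{2K}\Big)\|d_j\|.$$
Combining these estimates, we obtain
$$\frac{\|d_j^+\|-\|d_j\|}{h_j}\le-\frac{\|d_j\|}{2K}+K^2\sum_{i<j}\|d_i\|+hK\sum_i\|d_i\|.$$

Multiply by $\chi^j$ and sum over $j$. For $0\le i<k$, both $K^2\sum_{j>i}\chi^j$ and $hK\sum_j\chi^j$ are at most $\chi^i/(8K)$. Thus $V=\sum_j\chi^j\|d_j\|/h_j$ satisfies
$$V^+\le V-\frac1{4K}\sum_j\chi^j\|d_j\|\le\Big(1-\frac{h^k}{4K}\Big)V.$$
By (2.8), $\|x-z\|$ is at most a constant multiple of $V$. Hence (2.7) is convergent, with factor at most $1-h^k/(4K)$. □

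The scheme (2.7) reaches every possible step size, but it is slow. The next theorem determines the best speed, uniformly in the memory.

**Theorem 2.2.** *Let $m>0$, $\kappa\ge3$ and $k\ge1$, and put*
$$\Theta=\min\{k,\ln\kappa\}\,\kappa^{2k/(2k-1)}.$$
*Then the best factor of a scheme with memory $k$ satisfies*
$$\frac{10^{-6}}\Theta\le1-\rho_k\le\frac{60}\Theta.\tag{2.9}$$

*Proof.* We begin with the second inequality. Let $\rho<1$ exceed the factor of some scheme with memory $k$, at some step size. Put $E=(1+\rho)/(1-\rho)$. Since $1-\rho\le2/E$, it suffices to prove that $E\ge\Theta/30$.

Take $\lambda$ and $u$ from Lemma 1.5, so that $\eta=1/E$, and put $\kappa_1=\sqrt{\kappa^2-1}$. Then $\kappa_1\ell=|1-\sigma|/\sigma$, and hence
$$\ln(1+\kappa_1\ell)\le|\ln\sigma|.$$
All three estimates of Lemma 1.4 therefore hold with $\ln(1+\kappa_1\ell)$ in place of $L$.

We first show that, whatever the memory,
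$$E\ge\kappa\ln\kappa.\tag{2.10}$$
If $\ell\le1$, concavity gives $\ln(1+\kappa_1\ell)\ge\ell\ln\kappa$. Lemma 1.4(b) then yields $E\ge\kappa^{\pi/2}\ge\kappa\ln\kappa$. If $\ell>1$, then $\arctan(1/\ell)\ge\pi/(4\ell)$, and so $\pi/(2\arctan\ell)\ge1+1/(2\ell)$. Using Lemma 1.4(b) and $e^x\ge ex$, we get
$$E\ge\kappa_1\ell\exp\Big(\frac{\ln\kappa}{2\ell}\Big)\ge\frac e2\kappa_1\ln\kappa\ge\kappa\ln\kappa.$$
This proves (2.10). It also settles the case $k>\ln\kappa$, in which $\Theta\le e\kappa\ln\kappa$.

Now let $k\le\ln\kappa$, and put $X=E/(k\kappa_1)$. By (2.10), $X\ge1$, so that $\operatorname{arsinh}X\le\ln(3X)$. We claim that
$$\kappa_1X\le(5X)^{2k}.\tag{2.11}$$

Suppose first that $\ell<X$. The function $F(t)=(t+\sqrt{1+t^2})^{2k}-1$ is convex, and $F(0)=0$. Lemma 1.4(a) gives $\kappa_1\le F(\ell)/\ell\le F(X)/X$, which implies (2.11).

Suppose next that $\ell\ge X$. Lemma 1.4(c) with $\theta=X/\ell$ gives
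$$\theta\ln E\le\ln\frac E{\kappa_1\ell}+2k\theta\ln(3X)=\ln(k\theta)+2k\theta\ln(3X).$$
Since $\ln(k\theta)\le k\theta$ and $3\sqrt e<5$, it follows that $\kappa_1X\le E\le(5X)^{2k}$. This proves the claim.

By (2.11), $X\ge\kappa_1^{1/(2k-1)}/25$. As $\kappa_1^2\ge8\kappa^2/9$, we conclude that
$$E\ge\frac k{25}\kappa_1^{2k/(2k-1)}\ge\frac\Theta{30}.$$

We turn to the first inequality of (2.9). Put $Q=(100\kappa)^{1/(2k-1)}$, and assume for the moment that $Q\ge4$. Choose
$$\lambda=\frac1{100kQ\nu},\qquad\text{so that}\qquad\sigma=\frac1{kQ^{2k}}.$$
Let $w_0=1$, and let $w_j=1/k$ for $1\le j<k$. Consider the scheme with memory $k$ given by
$$x=v_0,\qquad w_j(v_j^+-v_j)=F_j-F_{j+1}\quad(0\le j<k),\tag{2.12}$$
where
$$F_0=Tv_0-v_0,\qquad F_j=\frac{v_{j-1}-v_j}{kQ^{2j}}\quad(1\le j<k),\qquad F_k=0.$$
We shall prove that
$$\|x_n-z\|\le2\Big(1-\frac\sigma{10}\Big)^n\max_j\|v_{j,0}-z\|.\tag{2.13}$$

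The scheme commutes with translations, so we may assume that $z=0$. Put $Gx=\lambda(Bx-B0)$. The last inequality of (1.4), with $x'=0$, reads $\langle F_0+Gv_0,v_0+F_0\rangle\le0$. Hence
$$\langle F_0,v_0\rangle\le-\|F_0\|^2-\sigma\|v_0\|^2-\langle F_0,Gv_0\rangle.\tag{2.14}$$

Write $\Delta_j=v_j^+-v_j$ and $v_k=0$, and put
$$d_j=v_{j-1}-v_j,\qquad e_j=Q^{-j}\|d_j\|\quad(1\le j\le k),\qquad e_0=\|F_0\|.$$
Define
$$\mathcal E=\frac12\sum_{j=0}^{k-1}w_j\|v_j\|^2,\qquad\mathcal D=e_0^2+\frac1k\sum_{j=1}^{k-1}e_j^2+\sigma\|v_0\|^2,\qquad R^2=\sum_{j=0}^ke_j^2.$$
For $j<k$, we have $Q^{-k}\|v_j\|\le Q^{-k}\|v_0\|+\sum_{i=1}^{k-1}Q^{i-k}e_i$. Apply the Cauchy–Schwarz inequality, using $\sum_{i\ge0}Q^{-2i}\le16/15$. Since $e_k=Q^{-k}\|v_{k-1}\|$, this gives
$$\sigma\|v_j\|^2\le\tfrac{16}{15}\mathcal D,\qquad R^2\le3k\mathcal D.\tag{2.15}$$
The same inequality, applied to (2.12), gives $w_j\|\Delta_j\|^2\le\frac{17}{16}Q^{-2j}\mathcal D$. Thus $\frac12\sum_jw_j\|\Delta_j\|^2\le\frac{17}{30}\mathcal D$.

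Summation by parts in (2.12) shows that
$$\sum_jw_j\Delta_j=F_0,\qquad\sum_jw_j\langle v_j,\Delta_j\rangle=\langle F_0,v_0\rangle-\frac1k\sum_{j=1}^{k-1}e_j^2.$$
Together with (2.14), this yields
$$\mathcal E^+-\mathcal E\le-\frac{13}{30}\mathcal D-\sum_{j=0}^{k-1}w_j\langle\Delta_j,Gv_0\rangle.\tag{2.16}$$

To control the last sum, we add a correction to the energy. Put $W_j=\sum_{i<j}w_i\le2$ and
$$V=\mathcal E+\mathcal U,\qquad\mathcal U=\sum_{j=1}^{k-1}W_j\langle Gv_j,d_j\rangle.$$
We have $d_j^+-d_j=\Delta_{j-1}-\Delta_j$, $W_0=0$ and $Gv_k=0$. A second summation by parts turns (2.16) into
$$V^+-V\le-\frac{13}{30}\mathcal D+I_1+I_2,$$
where
$$I_1=\sum_{j=0}^{k-1}\big\langle\Delta_j,\ W_j(Gv_{j+1}-Gv_j)+w_j(Gv_{j+1}-Gv_0)\big\rangle,$$
$$I_2=\sum_{j=1}^{k-1}W_j\langle Gv_j^+-Gv_j,\ d_j^+\rangle.$$

For $0\le j<k$, put $s_j=e_j+e_{j+1}/Q$ and $s_j'=\sum_{i=1}^{j+1}Q^{i-j-1}e_i$. The Euclidean norms of $(s_j)$ and $(s_j')$ are at most $5R/4$ and $4R/3$, respectively. Moreover,
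$$\|\Delta_j\|\le Q^{-j}s_j,\qquad\sum_{i=1}^{j+1}\|d_i\|=Q^{j+1}s_j',$$
and, for $1\le j<k$,
$$\|d_j^+\|\le Q^j\Big(e_j+\frac{s_{j-1}+s_j}4\Big).$$
Since $G$ is $\lambda\nu$-Lipschitz, it follows that
$$|I_1|\le2\lambda\nu Q\sum_js_js_j'\le\frac{10}3\lambda\nu QR^2,\qquad|I_2|\le2\lambda\nu\cdot\frac54\cdot\frac{13}8R^2\le\frac54\lambda\nu QR^2.$$
By (2.15), $|I_1|+|I_2|\le15\lambda\nu kQ\,\mathcal D=\frac3{20}\mathcal D$. Therefore $V^+\le V-\mathcal D/4$.

The correction is small, because
$$|\mathcal U|\le4\lambda\nu\sum_j\|v_j\|^2\le8\lambda\nu k\,\mathcal E\le\mathcal E/50.$$
Also $\frac12\|v_0\|^2\le\mathcal E\le\max_j\|v_j\|^2$. Hence (2.15) gives $\sigma V\le\frac54\mathcal D$, and so $V^+\le(1-\sigma/5)V$. This implies (2.13).

It remains to deduce the first inequality of (2.9) for all $k$. Let $k_0$ be the largest integer with $4^{2k_0-1}\le100\kappa$. Since $\kappa\ge3$, we have $2\le k_0\le3\ln\kappa$. If $k\le k_0$, then $Q\ge4$, and (2.13) gives
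$$(1-\rho_k)^{-1}\le10k(100\kappa)^{2k/(2k-1)}\le3\cdot10^5\,\Theta.$$
If $k>k_0$, we use only $k_0$ of the stored vectors. The corresponding value of $Q$ is less than $4^{5/3}<11$, and so
$$(1-\rho_k)^{-1}\le11000\,k_0\kappa\le33000\,\Theta.$$
Both bounds in (2.9) are now proved. □

Theorem 2.1 also gives the memory required by a prescribed step size. It shows, in addition, that no finite memory permits equality in the hypothesis $r>\delta\nu^2$.

**Corollary 2.3.** *Let $\lambda>0$.*

(a) *If $0<m<\nu$ and $\lambda m\ne1$, then the least memory of a scheme that is convergent at $\lambda$ is*
$$1+\left\lfloor\frac{|\ln(\lambda m)|}{2\operatorname{arsinh}\big(|1-\lambda m|/(\lambda\sqrt{\nu^2-m^2})\big)}\right\rfloor.$$

(b) *If $r=\delta\nu^2$, then for every scheme (1.3) there is an admissible pair with a unique solution to which the scheme, started from zero vectors, does not converge.*

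*Proof.* Part (a) restates (2.3). For (b), note that a pair admissible with a constant $r'>r$ is also admissible with $r$. As $r'\downarrow\delta\nu^2$, with $\lambda$ and $k$ fixed, we have $\tau\to\lambda\nu$ and $\omega\to0$. Thus (2.2) fails for $r'$ close to $r$, and Theorem 2.1 applies. □

*Remark 2.4.* These results compare with Theorem LW and later work as follows.

(1) For memory one, $\lambda_1=4m/(\nu^2-m^2)$. This is close to the range $\lambda<4m/\nu^2$ known from [4, 5] when $\kappa$ is large.

(2) No control sequences allowed in Theorem LW take (1.2) itself beyond $\lambda_1$. Indeed, for $\lambda>\lambda_1$, use (1.7) with $p=(w+q)/2$. Then $\operatorname{Re}(w/p)=1$, $\operatorname{Re}p>1$ and $p\notin\mathbb R$. Take $S=A=I$, $\gamma=1$ and $f\equiv z$. In the plane, each step multiplies the error by
$$\beta_n+(1-\beta_n-\alpha_n)\big(\mu+(1-\mu)p\big).$$
These numbers are nonzero, and the lower limit of their real parts exceeds one. So the iteration diverges from every point of the plane other than $z$.

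(3) Each additional stored vector changes the order of the largest step. For fixed $k$, condition (2.1) gives
$$\lambda_k\nu\sim2(2/\kappa)^{1/(2k-1)}\qquad(\kappa\to\infty).$$
In particular, a second vector raises $\lambda\nu$ from order $\kappa^{-1}$ to order $\kappa^{-1/3}$. By Theorem 2.2, it also lowers the cost from order $\kappa^2$ to order $\kappa^{4/3}$.

(4) For the schemes (1.3), Theorem 2.2 gives a lower bound of larger order than the bound $\kappa$ of [10, 11], and this larger order is attained. Consequently, no choice of constant relaxation or inertial parameters around $T$ matches the methods of [8, 9].

(5) Theorems 2.1 and 2.2 concern constant coefficients and one evaluation of $T$ per step. Apart from (2), nothing is claimed about coefficients that vary with $n$ or are chosen adaptively.
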